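\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\PA}{P^{(A)}}
\newcommand{\pA}{\pi^{(A)}}

\title{\bf Solving Poisson's equation by censoring on infinite sets, with applications to Markov chains of $GI/G/1$-type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Liu and Zhao solved the matrix Poisson equation of a countable, irreducible and positive recurrent Markov chain through the group inverse of the chain censored on a finite set. They proved uniqueness when return times have finite second moments. We consider positive Harris chains on a countably generated space, censored on any set $A$ of positive stationary measure. We show that their formula is well defined if and only if the stationary law conditioned on $A$ has finite mean hitting times of all sets of positive measure, and that it then gives a solution. With a suitable replacement for the group inverse, it gives a solution for every such $A$. Without any moment assumption, this solution is unique, up to a constant kernel and a null set, under a local one-sided integrability condition. An ergodic chain has a solution in this class only if it is Harris recurrent off a null set. We apply the results to reflected chains of $GI/G/1$-type with countably many phases, and extend them to continuous time.

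\medskip
\noindent\textbf{Keywords:} Markov chains, Poisson's equation, censored chains, group inverse, Harris recurrence, Markov chains of $GI/G/1$-type

\medskip
\noindent\textbf{AMS 2020 Subject Classification:} 60J05, 60J10, 60J45.
\end{abstract}

\section{Introduction}

Let $\mathbf\Phi=\{\Phi_k,k\ge0\}$ be a Markov chain with transition kernel $P$ on a space $E$ whose $\sigma$-field $\cE$ is countably generated. Throughout, $P$ has an invariant probability measure $\pi$ that is ergodic, in the sense that every absorbing set has measure $0$ or $1$. The basic example is an irreducible and positive recurrent chain on a countable set. Given $g\in L^1(\pi)$, Poisson's equation asks for a function $f$ with
\begin{equation}\label{poi-0}
(I-P)f=g-\pi(g)e,
\end{equation}
where $e\equiv1$. To treat many functions $g$ at once, one looks for a matrix or kernel $X$ such that
\begin{equation}\label{poi-1}
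(I-P)X=I-e\pi .
\end{equation}
Here $e\beta$ denotes the kernel all of whose rows equal the measure $\beta$.

These equations underlie the martingale approach to limit theorems and the perturbation theory of Markov chains, see Glynn and Meyn \cite{GM96}. Brown, Rosenthal and Zhou \cite{BRZ26} recently used \eqref{poi-0} to characterize the central limit theorem. For Harris chains, the existence of solution kernels is classical, see Neveu \cite{N72}, Nummelin \cite{N84,N91} and Glynn \cite{G94}, and computable bounds on solutions are given in \cite{GLL25}. Solutions are in general not unique up to constants. Uniqueness is known among integrable solutions \cite{GM96} and, under regularity assumptions, among solutions bounded from below \cite{M97}. For countable chains, Glynn and Infanger \cite{GI22} proved it among solutions whose stopped martingales are uniformly integrable.

Matrix-analytic solutions for block-structured chains were developed in \cite{DLL13,BDLM16,MKK18}. Liu, Liu and Zhao \cite{LLZ22} extended this approach to general countable chains. To state their result, let $\tau_A=\inf\{k\ge1:\Phi_k\in A\}$, $B=E\setminus A$, and
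\[
L(x,C)=\E_x\sum_{k=0}^{\tau_A-1}\ind_C(\Phi_k),\qquad H(x,C)=\PP_x(\tau_A<\infty,\ \Phi_{\tau_A}\in C).
\]
Put $m=Le$, so that $m(x)=\E_x[\tau_A]$, and $N(x,C)=L(x,C)-m(x)\pi(C)$. A subscript $A$ or $B$ on a kernel selects rows. The chain censored on $A$ has kernel $\PA=H_A$ and invariant law $\pA=\pi(\cdot\,|A)$. For a kernel $Y$ on $A$, define
\begin{equation}\label{formula}
\tX_A=YN_A,\qquad \tX_B=N_B+H_B\tX_A .
\end{equation}
Theorem 3.1 of \cite{LLZ22} assumes that $E$ is countable, $P$ is irreducible and positive recurrent, $A$ is finite, and $Y$ is the group inverse $(I-\PA)^\#$. It states that $\tX$ solves \eqref{poi-1}. If also $\E_\pi[\tau_\alpha]<\infty$ for some state $\alpha$, or equivalently $\E_\alpha[\tau_\alpha^2]<\infty$, it states that $\tX$ is the only solution with $\pi|X|<\infty$, up to a constant matrix.

In this paper, we remove the countability of $E$, the finiteness of $A$ and the moment assumption. Our main result is Theorem \ref{thm-main}. For a positive Harris chain and any $A$ with $\pi(A)>0$, it shows that the group inverse exists and \eqref{formula} converges absolutely if and only if
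\begin{equation}\label{crit}
\int_A\E_x[\tau_C]\,\pi(dx)<\infty\quad\text{for every $C$ with }\pi(C)>0,
\end{equation}
and that $\tX$ is then a solution. For a countable irreducible chain, \eqref{crit} reduces to $\sum_{i\in A}\pi(i)\E_i[\tau_\alpha]<\infty$. This condition can fail even if the censored chain is uniformly ergodic. The theorem also shows that another choice of $Y$ makes \eqref{formula} a solution whether or not \eqref{crit} holds.

Theorem \ref{thm-unique} gives uniqueness, with no moment assumption, in a class of kernels that we call admissible. It also shows that Harris recurrence off a null set is necessary for an admissible solution to exist. For a countable irreducible chain, uniqueness up to a constant matrix holds among all matrices $X$ for which $\pi X$ is defined in $[-\infty,\infty]$. By contrast, the class $\pi|X|<\infty$ contains no solution when $\E_\pi[\tau_\alpha]=\infty$.

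Several ingredients are known. The potential kernel in Lemma \ref{lem-U} is Nummelin's construction. Passing between a chain and its censored chain is a standard device of potential theory \cite{R84,PT19}. Lemma \ref{lem-unique} is a modest extension of the uniqueness results cited above. The necessity proof uses the link between bounded solutions and uniform ergodicity found by Horowitz \cite{H72}, Brunel and Revuz \cite{BR74} and Lin \cite{L74}. Condition \eqref{crit} says that $\pA$ is a regular measure in the sense of \cite{N84}. For countable $E$ and $A=E$, it is the known existence criterion for the deviation matrix \cite{CD02,DLL13}. To our knowledge, its equivalence with the validity of the censoring formula on a general set $A$ is new.

Section 2 collects the facts that we need on solutions and censored chains. Section 3 proves the main theorems, and Section 4 evaluates \eqref{crit} for a class of chains of $GI/G/1$-type. Section 5 gives examples on the sharpness of the results. Section 6 treats continuous time, and Section 7 concludes.

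\section{Preliminaries}

\subsection{The solution of Poisson's equation}

All sets and functions are measurable, and ``a.e.'' refers to $\pi$. Let $\cE^+=\{C:\pi(C)>0\}$ and $L^1_0=\{\psi\in L^1(\pi):\pi(\psi)=0\}$. A set $F$ is absorbing if $P(x,F)=1$ for all $x\in F$. We use two elementary facts.

\smallskip
\noindent(F1) Every set $F$ of full measure contains an absorbing set of full measure, namely $\{x:P^n(x,F)=1\text{ for all }n\ge0\}$. Hence countably many a.e.\ statements hold along the whole path, for a.e.\ initial state.

\smallskip
\noindent(F2) If $0\le h<\infty$ and $Ph\le h$ a.e., then $h$ is a.e.\ constant. Indeed, invariance turns $P(h\wedge t)\le h\wedge t$ into an a.e.\ equality. So each set $\{h\ge t\}$ is absorbing up to a null set.

\smallskip
The chain is \emph{positive Harris} if $\PP_x(\tau_C<\infty)=1$ for all $x\in E$ and $C\in\cE^+$. For such chains we use Theorems 5.2.2, 17.1.7 and 13.3.3 of \cite{MT09} in the following forms.

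\smallskip
\noindent(H1) There are $C_0\in\cE^+$, $n_0\ge1$, $\varepsilon>0$ and a probability $\nu$ with $P^{n_0}(x,\cdot)\ge\varepsilon\nu$ for $x\in C_0$.

\noindent(H2) For every bounded $g$ and every $x$, $n^{-1}\sum_{k=1}^nP^kg(x)\to\pi(g)$.

\noindent(H3) If the chain is aperiodic, then $\mu P^n\to\pi$ in total variation for every probability $\mu$.

\smallskip
An a.e.\ finite function $f$ is a \emph{solution with forcing} $\psi\in L^1_0$ if $P|f|<\infty$ and $f-Pf=\psi$ a.e. It is \emph{quasi-integrable} if $\pi(f^+)<\infty$ or $\pi(f^-)<\infty$.

The rows $X(x,\cdot)$ of a kernel are finite signed measures, except that the auxiliary nonnegative kernels, such as $L$, may have infinite rows. We write $|X|(x,\cdot)$ for the variation measure and $\|\cdot\|$ for the total variation norm. Kernels whose rows agree a.e.\ are identified. A kernel $X$ solves \eqref{poi-1} if each column $X(\cdot,C)$ is a solution with forcing $\ind_C-\pi(C)$.

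\begin{definition}\label{def}
(i) A kernel $X$ is \emph{admissible} if there are sets $E_n\uparrow E$ such that $X(\cdot,C)$ is quasi-integrable whenever $C\subset E_n$ for some $n$.

(ii) A \emph{group inverse} $(I-P)^\#$ is a kernel solution $Y$ of \eqref{poi-1} such that $Y(x,E)=0$ and $Y(x,\cdot)(I-P)=\delta_x-\pi$ for a.e.\ $x$.
\end{definition}

For a finite irreducible chain, (ii) describes the usual group inverse.

\begin{lemma}\label{lem-unique}
Let $\psi\in L_0^1$.

(i) If $f$ is a.e.\ finite, $\pi(f^+)<\infty$, and $P|f|<\infty$ and $f-Pf\le\psi$ a.e., then $f-Pf=\psi$ a.e. This part does not use ergodicity.

(ii) Two quasi-integrable solutions with forcing $\psi$ differ a.e.\ by a constant.
\end{lemma}

\begin{proof}
(i) The function $f_n=f\vee(-n)$ is integrable, so $\pi(f_n-Pf_n)=0$. Where $f\ge-n$, we have $f_n-Pf_n\le f-Pf$, and elsewhere $f_n-Pf_n\le0$. Thus $f_n-Pf_n\le\psi^+$. Since $f_n-Pf_n\to f-Pf$ a.e., Fatou's lemma gives $\pi(f-Pf)\ge0=\pi(\psi)$. This forces equality.

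(ii) Let $f_1,f_2$ be the solutions, and suppose first that $f_1^+$ and $f_2^+$ are integrable. Then $f=f_1\vee f_2$ satisfies the assumptions of (i), so it is a solution. By (F2), both $f-f_1$ and $f-f_2$ are constant. If both negative parts are integrable, change signs. If $f_1^+$ and $f_2^-$ are integrable, apply the first case to $f_1-f_2$ and $0$, with forcing $0$. The remaining case is symmetric.
\end{proof}

\begin{lemma}\label{lem-U}
Let $\mathbf\Phi$ be positive Harris. There are a nonnegative kernel $U$, a bounded function $\phi\ge0$ with $\pi(\phi)=1$, and sets $E_n\uparrow E$ with the following properties.

(i) For every nonnegative $g\in L^1(\pi)$, $Ug$ is a solution with forcing $g-\pi(g)\phi$.

(ii) Each of the functions $U\phi$ and $U\ind_{E_n}$ is bounded.

(iii) If $f$ is a quasi-integrable solution with forcing $\psi\in L^1_0$, then $f-U\psi$ is a.e.\ constant.
\end{lemma}

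\begin{proof}
Let $R=\sum_{n\ge0}2^{-n-1}P^n$, so that $2R=I+PR$. With the notation of (H1), put $s=2^{-n_0-1}\varepsilon\ind_{C_0}$. Then $T(x,\cdot)=R(x,\cdot)-s(x)\nu$ is nonnegative. Define
\[
G=\sum_{k\ge0}T^k,\qquad U=RG,\qquad \phi=s/\pi(s).
\]
From $Te=e-s$ and $\pi T=\pi-\pi(s)\nu$, we obtain $\nu\ll\pi$, $Gs\le e$ and
\[
\pi(s)\,\nu\sum_{k<n}T^k=\pi-\pi T^n .
\]
The decreasing limit $h=\lim T^ne$ satisfies $h=Rh-\nu(h)s$. Integration against $\pi$ gives $\nu(h)=0$. Hence $h=Rh$, and so $h=Ph$. By (F2) and $\nu(h)=0$, we have $h=0$ a.e. Therefore $\nu G=\pi/\pi(s)$.

(i) The following identity holds in $[0,\infty]$:
\[
g+RGg=g+TGg+(\nu Gg)s=Gg+\pi(g)\phi .
\]
Since $R\ge P/4$, it shows that $F=\{Gg<\infty\}$ is absorbing. Also $\nu(F)=1$, so $\pi(F)=1$. On $F$, the function $Ug$ is finite and $2Ug=Gg+PUg$. Hence $Ug-PUg=Gg-Ug=g-\pi(g)\phi$ on $F$.

(ii) We have $U\phi\le1/\pi(s)$ and $GRs=GTs+\nu(s)Gs\le2$. Since $Rs>0$ everywhere, the sets $E_n=\{Rs\ge1/n\}$ increase to $E$, and $U\ind_{E_n}\le2n$.

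(iii) We may assume that $\pi(f^-)<\infty$. Then $f+U\psi^-$ and $U\psi^+$ are quasi-integrable solutions with the same forcing $\psi^+-\pi(\psi^+)\phi$. Now apply Lemma \ref{lem-unique}(ii).
\end{proof}

For a positive Harris chain, we fix such a kernel $U$ and put
\begin{equation}\label{X0}
w=Ue,\qquad X^0(x,C)=U(x,C)-w(x)\pi(C).
\end{equation}
By Lemma \ref{lem-U}, $X^0$ solves \eqref{poi-1}, and $X^0(\cdot,C)$ is bounded above when $C\subset E_n$. In particular, $X^0$ is admissible.

\subsection{The censored Markov chain}

Harris recurrence is not assumed in this subsection. Let $A\in\cE^+$. Applying (F2) to the probability of ever visiting $A$ shows that $He=e$ a.e. Decomposing the stationary chain at its last visit to $A$ gives Kac's formula
\begin{equation}\label{kac}
\int_A\pi(dx)L(x,\cdot)=\pi .
\end{equation}
Together with $I+LP=L+H$, it yields
\begin{equation}\label{kac2}
\pA\PA=\pA,\qquad \pA(m)=1/\pi(A),\qquad \pA N_A=0 .
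\end{equation}
If $P$ is positive Harris, then so is $\PA$, directly from the definition.

\begin{lemma}\label{lem-censor}
Let $A\in\cE^+$ and $\psi\in L^1_0$.

(i) If $g,u\ge0$ and $v=Lg+Hu$ is finite a.e.\ on $A$, then $v$ is finite a.e.\ on $E$.

(ii) Let $u$ be a solution for $\PA$ with forcing $L\psi|_A$. Then $f=L\psi+Hu$ converges absolutely a.e., equals $u$ a.e.\ on $A$, and is a solution for $P$ with forcing $\psi$.

(iii) If $f$ is a quasi-integrable solution for $P$ with forcing $\psi$, then $H|f|<\infty$ and $f=L\psi+Hf$ a.e.
\end{lemma}

\begin{proof}
(i) By the Markov property, $v(x)\ge\E_x[v(\Phi_k);\tau_A>k]$ for all $k$. Thus $L(x,\{v=\infty\})=0$ whenever $v(x)<\infty$, and \eqref{kac} gives $\pi(v=\infty)=0$.

(ii) By \eqref{kac} and (i), $L|\psi|+H|u|$ is finite a.e. The equation for $u$ says that $f=u$ a.e.\ on $A$. Conditioning on the first step gives $f=\psi+P(\ind_Bf+\ind_Au)=\psi+Pf$ a.e., with absolute convergence.

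(iii) We may assume that $\pi(f^+)<\infty$. The variables
\[
Z_n=\sum_{k<\tau_A\wedge n}\psi(\Phi_k)+f(\Phi_{\tau_A\wedge n})
\]
are bounded above by $\sum_{k<\tau_A}(|\psi|+f^+)(\Phi_k)+f^+(\Phi_{\tau_A})$. By \eqref{kac}, \eqref{kac2} and (i), this bound is $\PP_x$-integrable for a.e.\ $x$. For a.e.\ $x$, the equation and (F1) give $\E_x[Z_{n+1}\mid\Phi_0,\dots,\Phi_n]=Z_n$, and so $\E_x[Z_n]=f(x)$. Fatou's lemma now yields
\[
f\le L\psi+Hf\quad\text{a.e.}
\]
In particular $Hf>-\infty$, so $H|f|<\infty$ a.e. Since $\pA(L\psi)=0$, Lemma \ref{lem-unique}(i) for $\PA$ gives equality a.e.\ on $A$. By (ii), $L\psi+Hf-f$ is then a nonnegative solution with forcing $0$. It vanishes a.e.\ on $A$, hence a.e.\ on $E$ by (F2).
\end{proof}

\section{General Markov chains}

We first determine when an admissible solution exists.

\begin{theorem}\label{thm-unique}
Let $\pi$ be an ergodic invariant probability measure of $P$. Equation \eqref{poi-1} has an admissible solution if and only if the restriction of $P$ to some absorbing set of full measure is positive Harris. Any two admissible solutions differ by $e\beta$ for some finite signed measure $\beta$.
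\end{theorem}

\begin{proof}
Fix a countable algebra $\mathcal C$ generating $\cE$. For sufficiency, take the kernel \eqref{X0} on the absorbing set and extend it by zero.

For uniqueness, let $X_1,X_2$ be admissible solutions. By taking intersections, we may use the same sets $E_n$ for both. By Lemma \ref{lem-unique}(ii), outside a single null set all the functions $(X_1-X_2)(\cdot,C\cap E_n)$, with $C\in\mathcal C$ and $n\ge1$, are constant. Hence all the rows of $X_1-X_2$ outside that set coincide.

For necessity, let $X$ be an admissible solution. Choose $n$ and $b$ such that
\[
A=\{x\in E_n:\|X(x,\cdot)\|\le b\}\in\cE^+ .
\]
For $C\subset A$, Lemma \ref{lem-censor}(iii) gives $(I-\PA)X(\cdot,C)=\ind_C-\pi(C)m$ a.e.\ on $A$. The function $u_C=X(\cdot,C)-\pA(C)X(\cdot,A)$ therefore satisfies
\[
(I-\PA)u_C=\ind_C-\pA(C),\qquad |u_C|\le b,
\]
a.e.\ on $A$. Telescoping gives, for a.e.\ $x\in A$ and all $k\ge1$,
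\begin{equation}\label{cesaro}
\Big|\frac1k\sum_{l<k}(\PA)^l(x,C)-\pA(C)\Big|\le\frac{2b}k .
\end{equation}
One null set serves for all traces of $\mathcal C$ on $A$. By the monotone class theorem, it serves for all $C\subset A$. By (F1), there is an absorbing set $F$ of full measure that avoids this null set and on which $He=e$.

Let $C\in\cE^+$, and let $h(x)$ be the probability of visiting $C$ infinitely often from $x$. Since $\tau_C$ is a.s.\ finite from a.e.\ state, (F1) gives $h=1$ a.e. By the strong Markov property, $h=Hh$ on $F$. For $x\in A\cap F$ we thus have $h(x)=(\PA)^lh(x)$ for all $l$, and \eqref{cesaro} gives $h(x)=\pA(h)=1$. Hence $h=Hh=1$ everywhere on $F$, and the chain restricted to $F$ is positive Harris.
\end{proof}

The next two lemmas express \eqref{crit} and the existence of a group inverse in terms of $w$. The first belongs to the theory of regular measures \cite{N84}, and we include a proof for completeness.

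\begin{lemma}\label{lem-regular}
Let $\mathbf\Phi$ be positive Harris, and let $\lambda$ be a probability measure with $\lambda\le c_0\pi$ for some constant $c_0$. The following are equivalent:

(a) $\E_\lambda[\tau_C]<\infty$ for every $C\in\cE^+$;

(b) $\lambda(w)<\infty$;

(c) for every bounded $g$, $\sup_n\big|\sum_{k<n}(P^kg(x)-\lambda P^kg)\big|<\infty$ for a.e.\ $x$.

\noindent If $\{\alpha\}\in\cE^+$, they are also equivalent to $\E_\lambda[\tau_\alpha]<\infty$.
\end{lemma}

\begin{proof}
For $C\in\cE^+$, let $m_C(x)=\E_x[\tau_C]$. By \eqref{kac} and Lemma \ref{lem-censor}(i), $\pi(\ind_Cm_C)=1$ and $m_C$ is finite a.e. Put $u=\ind_{E\setminus C}\,m_C$. Since $m_C=e+Pu$, the function $u$ is a nonnegative solution with forcing $e-\ind_Cm_C$. Lemma \ref{lem-U}(iii) gives $u\le w+c$ a.e.\ for a constant $c$. Hence $\lambda(m_C)\le\lambda(w)+c+c_0$, and (b) implies (a).

Conversely, take $C\in\cE^+$ on which $w\le b$ for some constant $b$. Any singleton in $\cE^+$ will do. The function $w$ is a nonnegative solution with forcing $e-\phi$. Lemma \ref{lem-censor}(iii), with censoring set $C$, gives $w\le m_C+b$ a.e. This proves that (a) implies (b), and also the last assertion.

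For bounded $g$, the function $a_n=\sum_{k<n}P^kg$ is a bounded solution with forcing $g-P^ng$. So there are constants $c_n$ such that
\begin{equation}\label{an}
a_n=Ug-UP^ng+c_n\quad\text{a.e.}
\end{equation}
Under (b), this gives $|a_n-\lambda(a_n)|\le2\sup|g|\,(w+\lambda(w))$ a.e., which proves (c). Under (c), take $g=\phi$. For a.e.\ $x$, \eqref{an} gives
\[
\lambda UP^n\phi=UP^n\phi(x)+\big(a_n(x)-\lambda(a_n)\big)+\big(\lambda U\phi-U\phi(x)\big).
\]
The right side is bounded in $n$, because $UP^n\phi\le w\sup\phi$. Average over $n$, and apply (H2) and Fatou's lemma to the measure $\lambda U$. This gives $\lambda Ue<\infty$, which is (b).
\end{proof}

\begin{lemma}\label{lem-group}
Let $\mathbf\Phi$ and $\lambda$ be as in Lemma \ref{lem-regular}.

(i) If $\lambda(w)<\infty$, then $D_\lambda=X^0-e(\lambda X^0)$ is an admissible solution of \eqref{poi-1}, and
\[
D_\lambda e=0,\qquad \lambda D_\lambda=0,\qquad D_\lambda(I-P)=I-e\lambda .
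\]

(ii) A group inverse $(I-P)^\#$ exists if and only if $\pi(w)<\infty$, and it then equals $D_\pi$.
\end{lemma}

\begin{proof}
(i) Since $\|X^0(x,\cdot)\|\le2w(x)$, the measure $\lambda X^0$ is finite. Only the last identity needs proof. For bounded $g$, Lemma \ref{lem-U}(iii) shows that $X^0(g-Pg)=U(g-Pg)$ differs a.e.\ from $g$ by a constant. Hence $D_\lambda(g-Pg)=g-\lambda(g)$ a.e. Now let $g$ run through the indicators of a countable generating algebra.

(ii) Sufficiency follows from (i). If $Y$ is a group inverse, then for a.e.\ $x$, all bounded $g$ and all $n$,
\[
Y(g-P^ng)(x)=\sum_{k<n}\big(P^kg(x)-\pi(g)\big).
\]
The left side is bounded in $n$, so $\pi(w)<\infty$ by Lemma \ref{lem-regular}. By (H2) and $Y(x,E)=0$, its Ces\`aro limit is $Yg(x)$. The right side does not involve $Y$, so the group inverse is unique.
\end{proof}

We say that $YN_A$ \emph{converges absolutely} if $\int_A|Y|(x,dy)\,\|N(y,\cdot)\|<\infty$ for a.e.\ $x\in A$, where the norm is taken to be infinite if $m(y)=\infty$. For $y\in A$ we have $L(y,A)=1$, and so
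\[
\pi(A)m(y)-1\le\|N(y,\cdot)\|\le2m(y).
\]
Absolute convergence is therefore equivalent to $|Y|m<\infty$ a.e.\ on $A$.

\begin{theorem}\label{thm-main}
Let $\mathbf\Phi$ be positive Harris and let $A$ be any set with $\pi(A)>0$.

(i) The censored equation $(I-\PA)Y=I-e\pA$ has an admissible solution $Y$ for which $YN_A$ converges absolutely. For every such $Y$, formula \eqref{formula} defines an admissible solution $\tX$ of \eqref{poi-1}. The admissible solutions of \eqref{poi-1} are exactly the kernels $\tX+e\beta$, with $\beta$ a finite signed measure.

(ii) The following are equivalent:

\quad(a) $(I-\PA)^\#$ exists and $(I-\PA)^\#N_A$ converges absolutely;

\quad(b) condition \eqref{crit} holds;

\quad(c) some admissible solution of \eqref{poi-1} has all its columns $\pi$-integrable over $A$.

\noindent In this case, \eqref{formula} with $Y=(I-\PA)^\#$ is the unique admissible solution with $\pA\tX=0$. If the group inverse exists but \eqref{crit} fails, then $(I-\PA)^\#m=-\infty$ a.e.\ on $A$.
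\end{theorem}

\begin{proof}
Apply Lemma \ref{lem-U} and \eqref{X0} to $\PA$, and denote the resulting objects by $U'$, $\phi'$, $w'=U'e$ and $Y^0=U'-w'\pA$. Let $\chi$ equal $\phi'/\pi(A)$ on $A$ and $0$ on $B$, so that $\pi(\chi)=1$.

\emph{Step 1: comparison of the two potential kernels.} Define a nonnegative kernel $V$ on $E$ by
\[
V_A=U'L_A,\qquad V_B=L_B+H_BV_A .
\]
Let $g\in L^1(\pi)$ be nonnegative. By \eqref{kac}, $\pA(Lg)=\pi(g)/\pi(A)$. Also $L\chi=\chi$ on $E$. Hence $U'L_Ag$ is a solution for $\PA$ with forcing $L(g-\pi(g)\chi)|_A$. Its extension in Lemma \ref{lem-censor}(ii) is $Vg$. Thus $Vg$ is a nonnegative solution for $P$ with forcing $g-\pi(g)\chi$. Lemma \ref{lem-U}(iii) gives a constant $c(g)$ such that
\begin{equation}\label{compare}
Vg=Ug-\pi(g)U\chi+c(g)\quad\text{a.e.}
\end{equation}
Taking $g=\phi$ and using $V\phi\ge0$, we obtain $0\le U\chi\le U\phi+c(\phi)$ a.e. So $U\chi$ is essentially bounded. Taking $g=e$, we conclude that
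\begin{equation}\label{key}
U'm-w\ \text{ is essentially bounded on }A.
\end{equation}

\emph{Step 2: proof of (i).} By \eqref{kac2} and Lemma \ref{lem-U}(i),
\[
|Y^0|m\le U'm+w'/\pi(A)<\infty\quad\text{a.e.\ on }A.
\]
This proves the first assertion. By Theorem \ref{thm-unique}, every admissible solution of the censored equation has the form $Y=Y^0+e\gamma$. Consequently,
\begin{equation}\label{gamma}
YN_A\text{ converges absolutely}\iff|\gamma|(m)<\infty .
\end{equation}
Suppose that this holds. Since $\pA N_A=0$ and $He=e$, formula \eqref{formula} becomes
\begin{equation}\label{XV}
\tX=V-(Ve)\pi+e(\gamma N_A).
\end{equation}
The product $H_B\tX_A$ also converges absolutely a.e., because $Ve$ is finite a.e. By \eqref{compare} with $g=\ind_C$ and $g=e$, each column $\tX(\cdot,C)$ differs a.e.\ by a constant from $U\ind_C-\pi(C)w=X^0(\cdot,C)$. So $\tX$ is an admissible solution, and Theorem \ref{thm-unique} completes the proof of (i).

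\emph{Step 3: proof of (ii).} By Lemma \ref{lem-regular} and \eqref{key}, statement (b) is equivalent to
\begin{equation}\label{Um}
\pA U'm<\infty .
\end{equation}
By Lemma \ref{lem-group}, $(I-\PA)^\#$ exists if and only if $\pA U'e<\infty$. This follows from \eqref{Um}, since $m\ge1$. When the group inverse exists, it equals $Y^0+e\gamma$ with
\[
\gamma=\pA(w')\,\pA-\pA U' .
\]
As $\pA(m)<\infty$, we have $|\gamma|(m)<\infty$ if and only if \eqref{Um} holds, and otherwise $\gamma(m)=-\infty$. With \eqref{gamma}, this proves the equivalence of (a) and (b), as well as the last assertion.

Under \eqref{Um}, the bound in Step 2 gives $\pA|Y|m<\infty$ for $Y=(I-\PA)^\#$. So the columns of $\tX$ are integrable over $A$, which proves (c). Moreover, Fubini's theorem gives $\pA\tX=(\pA Y)N_A=0$, and this normalization determines $\beta$ in (i).

Finally, assume (c), and take $C\in\cE^+$ with $U\ind_C$ bounded. By Theorem \ref{thm-unique}, $U\ind_C-\pi(C)w$ is integrable over $A$. Hence $\pA(w)<\infty$, and Lemma \ref{lem-regular} gives (b).
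\end{proof}

\begin{remark}
(i) For $Y=Y^0$, identity \eqref{XV} and Step 1 show that $\tX g$ solves \eqref{poi-0} for every $g\in L^1(\pi)$.

(ii) The family of sets for which the group inverse formula is valid is closed under finite unions and under taking subsets of positive measure. It contains every set $\{w\le n\}$ of positive measure, and these sets exhaust $E$ up to a null set.
\end{remark}

Now let $E$ be countable and $P$ irreducible, so that there are no nonempty null sets. With $\widehat P_{BB}=\sum_{k\ge0}P_{BB}^k$, we have $L_A=[I,P_{AB}\widehat P_{BB}]$, $L_B=[O,\widehat P_{BB}]$ and $H_B=\widehat P_{BB}P_{BA}$. Thus \eqref{formula} with $Y=(I-\PA)^\#$ is exactly (3.2)--(3.3) of \cite{LLZ22}. Fix $\alpha\in A$, and let
\[
K(i,j)=\E_i\sum_{k<\tau_\alpha}\big(\ind(\Phi_k=j)-\pi(j)\big).
\]
Let $K^{(A)}$ be the same matrix for the censored chain. The next result contains Theorems 3.1 and 3.2 of \cite{LLZ22}.

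\begin{corollary}\label{cor-count}
Let $\mathbf\Phi$ be irreducible and positive recurrent on a countable set $E$. Let $A\subset E$ be finite or infinite, and let $\alpha\in A$.

(i) Formula \eqref{formula} with $Y=K^{(A)}$ converges absolutely and gives $\tX=K$.

(ii) The group inverse $(I-\PA)^\#$ exists and all entries of $(I-\PA)^\#N_A$ converge absolutely if and only if $\sum_{i\in A}\pi(i)\E_i[\tau_\alpha]<\infty$. Formula \eqref{formula} then gives $\tX=K-e(\pA K)$.

(iii) The matrix solutions of \eqref{poi-1} with quasi-integrable columns, with no condition on their rows, are exactly the matrices $K+e\beta$, where $\beta$ is any row vector. Their columns are bounded above. They satisfy $\pi|X|<\infty$ if and only if $\E_\pi[\tau_\alpha]<\infty$.
\end{corollary}

\begin{proof}
(i) By \eqref{kac} and Lemma \ref{lem-censor}(ii) for the set $\{\alpha\}$, the matrix $K$ is a solution whose row $\alpha$ vanishes. Its column $j$ is bounded above by $\E_j[\tau_\alpha]$, so $K$ is admissible. The same holds for $K^{(A)}$, and $|K^{(A)}|m(i)\le(1+1/\pi(A))\E_i[\tau_\alpha]$. By Theorem \ref{thm-main}(i), $\tX$ is an admissible solution. Its row $\alpha$ vanishes, so it equals $K$.

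(ii) For $l\in A$ we have $N(l,\alpha)=\ind(l=\alpha)-m(l)\pi(\alpha)$. Entrywise absolute convergence is therefore equivalent to $|Y|m<\infty$. Now use Theorem \ref{thm-main}(ii) and Lemma \ref{lem-regular}.

(iii) The first assertion is Lemma \ref{lem-unique}(ii), applied to each column. Column $j$ of such a solution differs from $-\pi(j)w$ by a bounded function, by \eqref{X0} and Lemma \ref{lem-U}(ii). Lemma \ref{lem-regular} with $\lambda=\pi$ completes the proof.
\end{proof}

The solution $\tX$ also has a series representation, which remains valid when the deviation matrix $\sum_k(P^k-e\pi)$ does not exist. The convergence of such series for regular initial laws is known from \cite{P74,N84}.

\begin{corollary}
Let $\mathbf\Phi$ be positive Harris and aperiodic, and let $\pi(A)>0$. The series $\sum_{k\ge0}(P^k(x,\cdot)-\pA P^k)$ converges in total variation for a.e.\ $x$ if and only if \eqref{crit} holds. Its sum is then $\tX(x,\cdot)$, with $Y=(I-\PA)^\#$.
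\end{corollary}

\begin{proof}
Necessity follows from Lemma \ref{lem-regular}(c). Under \eqref{crit}, Theorem \ref{thm-main}(ii) gives $\tX=D_\lambda$ with $\lambda=\pA$. By Lemma \ref{lem-group}(i), the $n$th partial sum equals $\tX(x,\cdot)(I-P^n)$, and $\tX(x,E)=0$. Now apply (H3).
\end{proof}

\section{Markov chains of $GI/G/1$-type}

For a chain of $GI/G/1$-type, the natural censoring set is level $0$. This set is infinite when there are infinitely many phases. We evaluate \eqref{crit} for such chains with a reflecting boundary.

Let $S$ be countable, and let $A_l$, $l\in\mathbb Z$, be nonnegative matrices on $S$. Suppose that their sum is stochastic, irreducible and positive recurrent, with invariant law $\varpi$. Given the past and $J_k=i$, let $(\xi_{k+1},J_{k+1})$ equal $(l,j)$ with probability $A_l(i,j)$. Put
\[
W_{k+1}=(W_k+\xi_{k+1})^+,\qquad \Phi_k=(W_k,J_k)\in\mathbb Z_+\times S .
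\]
The block of $P$ from level $n$ to level $n'\ge1$ is $A_{n'-n}$, and the block to level $0$ is $\sum_{l\le-n}A_l$. Fix a phase $o$, and let $\alpha=(0,o)$ and $\sigma=\inf\{k\ge1:J_k=o\}$.

\begin{theorem}\label{thm-GIG1}
Suppose that this chain is irreducible and positive recurrent, with $\E_\varpi|\xi_1|<\infty$ and $\E_\varpi[\xi_1]<0$. Let $A=\{0\}\times S$. The equivalent statements in Theorem \ref{thm-main}(ii) hold if and only if
\begin{equation}\label{cycle}
\E_\alpha\Big[\sum_{k<\sigma}\ind(W_k=0)\,(\sigma-k+W_\sigma)\Big]<\infty .
\end{equation}
In particular, they hold if $\E_o[\sigma^2]<\infty$ and $\sup_j\E_j[\xi_1^+]<\infty$.
\end{theorem}

\begin{proof}
Let $t(0)=0$ and $t(n)=\E_{(n,o)}[\tau_\alpha]$ for $n\ge1$. We first show that there are positive constants $c_1,c_2$ with
\begin{equation}\label{linear}
c_1n\le t(n)\le c_2n .
\end{equation}
The cycles of $(\xi,J)$ between visits to $o$ are i.i.d. For $u\ge0$, they satisfy $\E_o\sum_{k=1}^\sigma u(\xi_k)=\E_o[\sigma]\,\E_\varpi[u(\xi_1)]$. From $(n,o)$, the time $\tau_\alpha$ ends a cycle, and $\sum_{k=1}^{\tau_\alpha}\xi_k^-\ge n$. Wald's identity gives $t(n)\E_\varpi[\xi_1^-]\ge n$, which is the lower bound.

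A cycle started at level $n$ changes the level by $\max\{\sum_{k=1}^\sigma\xi_k,\ W^0_\sigma-n\}$. Here $W^0_\sigma\le\sum_{k=1}^\sigma\xi_k^+$ is the level reached from $0$ with the same increments. By dominated convergence, there are $\delta>0$ and $n_1$ such that the mean change is at most $-\delta$ for $n>n_1$. By optional stopping, the mean number of cycles needed to reach $\{0,\dots,n_1\}\times\{o\}$ is at most $n/\delta$. Wald's identity then gives $t(n)\le n\E_o[\sigma]/\delta+\max_{l\le n_1}t(l)$. This proves \eqref{linear}.

Since $\E_{(0,j)}[\tau_\alpha]=\E_{(0,j)}[\sigma+t(W_\sigma)]$, this quantity lies between two constant multiples of $\E_{(0,j)}[\sigma+W_\sigma]$, uniformly in $j$.

Next let $r_n(j)=\E_{(n,o)}\sum_{k<\sigma}\ind(\Phi_k=(0,j))$. The level is nondecreasing in its initial value, so $r_n\le r_0$. Formula \eqref{kac} for the set $\mathbb Z_+\times\{o\}$ reads $\pi(0,j)=\sum_n\pi(n,o)r_n(j)$. Hence
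\[
\pi(\alpha)r_0(j)\le\pi(0,j)\le r_0(j).
\]
Thus $\sum_j\pi(0,j)\E_{(0,j)}[\tau_\alpha]$ is finite if and only if $\sum_jr_0(j)\E_{(0,j)}[\sigma+W_\sigma]$ is finite. By the Markov property, the latter sum is the expectation in \eqref{cycle}. Corollary \ref{cor-count}(ii) gives the equivalence.

If $b=\sup_j\E_j[\xi_1^+]$ is finite, then $\E_{(0,j)}[W_\sigma]\le b\,\E_j[\sigma]$. The expectation in \eqref{cycle} is then at most $(1+b)\E_o[\sigma^2]$.
\end{proof}

\begin{remark}
The sufficient condition involves no second moment of the jumps. For example, let the $\xi_k$ be i.i.d.\ and independent of $J$, with $\E[(\xi_1^+)^2]=\infty$. Then $\pi$ is a product measure, and the stationary level has infinite mean by the Kiefer--Wolfowitz theorem \cite{KW56}. By \eqref{linear}, $\E_\pi[\tau_\alpha]=\infty$. So the uniqueness assertion of \cite{LLZ22} does not apply, even for finite $S$, whereas Corollary \ref{cor-count}(iii) does.
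\end{remark}

\section{Examples}

The first example shows that even uniform ergodicity of the censored chain cannot replace \eqref{crit}.

\begin{example}
Let $E=\{0,1\}\times\mathbb Z_+$, $A=\{0\}\times\mathbb Z_+$ and $d_n=1+2^n/(n+1)^2$. From $(0,n)$ the chain moves to $(1,n)$. It stays there for a geometric time with mean $d_n$, and then moves to $(0,n+1)$ or $(0,0)$ with equal probabilities. Identifying $A$ with $\mathbb Z_+$, we have
\[
\PA(n,n+1)=\PA(n,0)=\tfrac12,\qquad \pA(n)=2^{-n-1},\qquad m(n)=1+d_n .
\]
Since $\pA(m)<\infty$, the chain is positive recurrent. The censored chain is uniformly ergodic, so $Y=\sum_k((\PA)^k-e\pA)$ is its group inverse and is a bounded operator on $\ell^\infty$.

The probability $(\PA)^k(0,n)$ equals $0$ for $k<n$, $2^{-n}$ for $k=n$, and $2^{-n-1}$ for $k>n$. Hence $Y(0,n)=(1-n)2^{-n-1}$ and $\sum_nY(0,n)m(n)=-\infty$. Every entry in row $0$ of $YN_A$ thus diverges to $+\infty$. Corollary \ref{cor-count}(i) still provides the solution.
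\end{example}

The second example shows that one-sided integrability cannot be relaxed to any weaker moment condition.

\begin{example}
Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\liminf_{t\to\infty}\varphi(t)/t=0$. Choose $a_n>0$ such that $a_{n+1}\ge2a_n$ and $\varphi(a_n)\le2^{-n}a_n$. On $\mathbb Z$, let $P(0,0)=1/2$, $P(0,\pm1)=1/4$ and, for $n\ge1$,
\[
P(\pm n,\pm(n+1))=a_n/a_{n+1}=1-P(\pm n,0).
\]
This chain is uniformly ergodic, and $\pi(\pm n)=\pi(0)a_1/(4a_n)$. The function given by $h(0)=0$ and $h(\pm n)=\pm a_n$ satisfies $Ph=h$ and $\pi(\varphi(|h|))<\infty$.

By Corollary \ref{cor-count}(iii), there is a matrix solution $X_1\le0$. Adding $h$ to each column gives a solution $X_2$, and $X_2-X_1$ is not a constant matrix. Yet both solutions satisfy $\sum_i\pi(i)\varphi(X(i,j)^+)<\infty$ for all $j$.
\end{example}

The last example shows that the necessity part of Theorem \ref{thm-unique} fails without admissibility.

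\begin{example}
On $E=(0,1)$, let $P(x,\cdot)=\frac12\delta_{x/2}+\frac12\delta_{(x+1)/2}$. Both maps are contractions, so Lebesgue measure is the only invariant law and is ergodic. From each starting point the chain stays in a countable set. By Theorem \ref{thm-unique}, there is no admissible solution.

Let $Tf(x)=2f(2x)$ for $x<1/2$, and $Tf(x)=0$ otherwise. Then $PT=I$, and for each $x$ only finitely many of the measures $T^n(x,\cdot)$ are nonzero. Hence $X=-\sum_{n\ge1}T^n(I-e\pi)$ is a kernel, and it solves \eqref{poi-1}.
\end{example}

\section{Continuous-time Markov processes}

Let $\{\Phi_t,t\ge0\}$ be a nonexplosive, right-continuous strong Markov process on a Polish space, with Borel transition function $P_t$ and invariant law $\pi$. The kernel $R=\int_0^\infty \exp(-t)P_t\,dt$ describes the process sampled at the points of an independent Poisson process of rate $1$. We understand the generator in the resolvent sense: $Qf=u$ means that $R(|f|+|u|)<\infty$ and $f=R(f-u)$ a.e. Poisson's equation is
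\begin{equation}\label{poi-c}
-QX=I-e\pi .
\end{equation}
For $A\in\cE^+$, define
\[
M(x,C)=\E_x\int_0^\infty\exp\Big(-\int_0^t\ind_A(\Phi_s)\,ds\Big)\ind_C(\Phi_t)\,dt,\qquad \overline N=M-(Me)\pi .
\]
In this section, $L$, $H$, $N$ and $\tau_C$ refer to the sampled chain, and $R^{(A)}=H_A$. Given the path, the exponential factor is the probability that no sample at a time in $(0,t)$ falls in $A$. So $M(x,C)$ is the mean number of samples in $C$ among those numbered $1,\dots,\tau_A$. Therefore
\begin{equation}\label{MN}
H(x,C)=M(x,C\cap A),\qquad M=L+H-I,\qquad \overline N=N+H-I .
\end{equation}

\begin{theorem}\label{thm-cont}
Suppose that $R$ is positive Harris. Then \eqref{poi-c} has an admissible solution, which is unique up to $e\beta$. For $A\in\cE^+$, the group inverse in
\begin{equation}\label{formula-c}
\tX_A=(I-R^{(A)})^\#\,\overline N_A,\qquad \tX_B=\overline N_B+H_B\tX_A
\end{equation}
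exists and the products converge absolutely if and only if the sampled chain satisfies \eqref{crit}. In this case, $\tX$ is the admissible solution with $\pA\tX=0$.
\end{theorem}

\begin{proof}
Equation \eqref{poi-c} says that $X=R(X+I-e\pi)$, that is, $(I-R)(X+I)=I-e\pi$. Existence and uniqueness thus follow from Theorem \ref{thm-unique}. By \eqref{MN}, the rows of $\overline N-N$ have norm at most $2$, so the criterion follows from Theorem \ref{thm-main}(ii). Let $Z$ be the solution that this theorem gives for $R$. Since $(I-R^{(A)})^\#(R^{(A)}-I)=e\pA-I$, substituting \eqref{MN} into \eqref{formula-c} gives $\tX=Z-I+e\pA$ on both $A$ and $B$. This proves the last assertion.
\end{proof}

Suppose now that $A$ is finite, and that each of its points has positive mass and is left by a jump after an exponential holding time. Let $[Q_{AA},Q_{AB}]$ be the jump rates from $A$, with the usual negative diagonal. For $x\in B$, let $\widehat Q(x,\cdot)$ be the mean occupation measure before the process enters $A$, and let $\Gamma(x,\cdot)$ be the entrance law. Put $Q^{(A)}=Q_{AA}+Q_{AB}\Gamma$.

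\begin{corollary}\label{cor-fluid}
If $R$ is positive Harris and $A$ is as just described, then the admissible solution of \eqref{poi-c} with $\pA\tX=0$ is
\[
\tX_A=(-Q^{(A)})^\#\big([I,Q_{AB}\widehat Q]-(e+Q_{AB}\widehat Qe)\pi\big),\qquad
\tX_B=\Gamma\tX_A+[O,\widehat Q]-(\widehat Qe)\pi .
\]
\end{corollary}

\begin{proof}
Condition \eqref{crit} holds because $w$ is finite on $A$, and the rows of $M_A$ are finite by \eqref{kac2}. Conditioning on the entrance into $A$ and on the first jump gives
\[
M_B=[O,\widehat Q]+\Gamma M_A,\qquad (I-Q_{AA})M_A=[I,O]+Q_{AB}M_B .
\]
Hence $R^{(A)}=(I-Q^{(A)})^{-1}$, $M_A=R^{(A)}[I,Q_{AB}\widehat Q]$ and $H_B=\Gamma R^{(A)}$. Since $I-R^{(A)}=-Q^{(A)}R^{(A)}$ and the factors commute, we have $(I-R^{(A)})^\#R^{(A)}=(-Q^{(A)})^\#$. This gives $\tX_A$. Finally, $\pA\overline N_A=0$ implies $\overline N_A+R^{(A)}\tX_A=\tX_A$, and substitution into \eqref{formula-c} gives $\tX_B$.
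\end{proof}

\begin{remark}
Corollary \ref{cor-fluid} carries the formula of \cite[Theorem 6.1]{LLZ22} over to uncountable spaces. It covers fluid queues with a finite irreducible phase process, nonzero rates and negative mean drift, a direction proposed in \cite[Section 7]{LLZ22}. There $A$ consists of the states at level $0$ with a negative rate. Each of them is a holding point that is reached from every state, so $R$ is positive Harris. We do not compute $\widehat Q$ and $\Gamma$ for this model.
\end{remark}

\section{Concluding remarks}

For positive Harris chains, censoring on any set of positive measure solves Poisson's equation. The group inverse imposes the normalization $\pA\tX=0$, and \eqref{crit} is exactly the condition under which this normalization is possible. The moment assumption of \cite{LLZ22} is the case $A=E$ of this condition. It governs the integrability of the solution and is not needed for its uniqueness.

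Two cases are not treated here. In continuous time, a natural boundary may have stationary measure zero, as for reflected Brownian motion, and censoring must then use local time. For chains of $GI/G/1$-type with general boundary blocks, Theorem \ref{thm-main} applies, but the monotonicity behind the one-cycle criterion \eqref{cycle} may fail.

\end{document}
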